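# Hindsight and Foresight in Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a reward label is worth its price depends on the decisions still to come, and a contextual bandit does not know what they are. How much does this ignorance cost? We study linear contextual bandits with label cost $c$, a Gaussian prior, and an arbitrary sequence of $T$ contexts with at most $k$ arms each. Our benchmark OPT is the regret, including label costs, of the Bayes-optimal policy that sees all contexts in advance. The answer depends on whether old contexts can still be labeled. If they cannot, the best possible guarantee is cubic, of order $\mathrm{OPT}^3/c^2$ for $\mathrm{OPT}\ge c$, and it is attained by never buying a label. If they can, a simple rule with no lookahead has regret $O(\log^6(2kT(1+1/c)))\cdot\mathrm{OPT}$ on every sequence and in every dimension. The proof rests on a Gaussian form of the Schramm–Steif revealment inequality.

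## 1 INTRODUCTION

A system that pays people to assess its decisions is making an investment. The rater is paid today, and the return arrives only if a related decision comes up later. In content moderation, a label may be valuable if a new kind of message is about to spread and worthless if it is about to disappear.

Tucker et al. [2023] meet this difficulty in their study of Bandits with Costly Reward Observations (BwCRO). Their Δ Max Regret (DMR) heuristic buys a label when doing so lowers a bound on future regret by more than the label's price. Since the future contexts are unavailable, their linear algorithm substitutes the worst direction that a context could have. Their motivating example of ephemeral messages also has the feature that a label must be bought immediately or never.

We ask whether some labeling rule can do nearly as well, on every context sequence, as a policy that knows the sequence. This is much more demanding than a worst-case $T^{2/3}$ bound. The competing policy is tailored to the sequence, exploits correlations between arms, and adapts each purchase to the labels it has seen.

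This paper makes four contributions. First, we show that when labels must be bought immediately, the optimal guarantee is the cube of the benchmark. In particular, every instance of DMR loses a polynomial factor on some sequence. Second, we give an algorithm that labels archived contexts and is within a polylogarithmic factor of the benchmark on every sequence, with no additive term and no dependence on dimension. Third, we prove the inequality behind this guarantee, which limits every adaptive labeling strategy in terms of marginal values computed before it starts. Fourth, we deduce a polylogarithmic approximation to the Bayes-optimal policy in the original BwCRO model, for $c\ge1$ and any fixed set of correlated arms.

## 2 SETTING DESCRIPTION

We define the models and the benchmark, and then discuss earlier work.

### 2.1 MODELS AND BENCHMARK

**Linear Contextual Bandits.** A sequence of contexts $X_1,\dots,X_T$ is fixed in advance. Each is a set of at most $k$ arms in the unit ball of $\mathbb R^d$, where $k\ge2$. A parameter $\mu\sim N(0,I)$ is then drawn. In round $t$ the algorithm sees $X_t$ and plays $x_t\in X_t$. A *label* of an arm $y$ costs $c>0$ and reveals $\langle y,\mu\rangle$ plus independent $N(0,1)$ noise. Since $d$ is arbitrary, this covers every centered Gaussian process prior with variances at most 1.

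If the algorithm buys $N$ labels in total, we write

$$\mathrm{Regret}^\circ=\mathbb E\sum_{t=1}^T\max_{x\in X_t}\langle x-x_t,\mu\rangle,\qquad \mathrm{cRegret}=\mathrm{Regret}^\circ+c\,\mathbb EN.$$

These expectations include the draw of $\mu$, so our guarantees are Bayesian in the parameter and worst-case in the contexts.

**Which Arms Can Be Labeled?** We use three models, each containing the previous one.

- A *BwCRO* algorithm may buy one label of $x_t$ right after playing it.
- An *ephemeral* algorithm may buy any number of labels of any arms in $X_t$ during round $t$, before or after playing.
- An *archive* algorithm may do the same for all arms in $X_1\cup\dots\cup X_t$.

**The Benchmark.** For a given sequence, OPT is the infimum of cRegret over all archive algorithms, including those designed for that sequence. We define $\mathrm{OPT}_{\rm B}\ge\mathrm{OPT}$ in the same way using BwCRO algorithms. Our upper bounds use OPT and our lower bound uses $\mathrm{OPT}_{\rm B}$, so the results do not depend on which model the benchmark is given.

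**Notation.** The letter $C$ denotes an absolute constant that may change between lines, and $\|y\|_D^2=y^\top Dy$. We often use a standard consequence of Bayes' rule. If the prior is Gaussian with precision $\Sigma$, then after labels of adaptively chosen $y_1,\dots,y_N$, with $N$ a finite stopping time, the posterior is Gaussian with precision $\Sigma+\sum_i y_iy_i^\top$.

### 2.2 BACKGROUND AND RELATED WORK

**Paid Observations.** The BwCRO model is due to Krueger et al. [2016]. Seldin et al. [2014] let the learner pay to observe unplayed arms, and Efroni et al. [2021] impose a query budget. Tucker et al. [2023] prove $c^{1/3}T^{2/3}$ rates and propose DMR without a regret bound for its linear version. Baudry et al. [2025] obtain worst-case and gap-dependent bounds for i.i.d. linear contexts. These works do not compare an algorithm with the optimal policy for the realized sequence.

**Active Learning and Design.** Brunskill et al. [2026] give instance-dependent upper bounds for choosing which contexts to label when their distribution is known. Maiti et al. [2026] show that adaptivity can save polynomial factors in linear bandits with infinitely many arms, so an adaptive benchmark cannot in general be replaced by a fixed design. Sabato and Hess [2016] study the emulation of pool-based algorithms on i.i.d. streams.

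**Value of Information.** Myopic rules are standard in Bayesian selection problems [Frazier et al., 2009, Chick and Frazier, 2012]. They are hard to analyze because the value of information is not concave [Radner and Stiglitz, 1984]. Golovin et al. [2010] prove an approximation guarantee for a single decision known in advance. Their ratio is logarithmic in the inverse of the smallest prior mass, and hence at least linear in $d$ for a discretized Gaussian. We know of no earlier dimension-free guarantee for correlated Gaussian arms.

**Online Covering.** Our algorithm combines the rent-or-buy principle with the multiplicative updates and randomized rounding of online covering [Alon et al., 2009], which Elad et al. [2016] extend to matrix constraints. In those problems the constraints are given and the benchmark is a fixed solution. Here the need for labels depends on the unknown $\mu$, and the benchmark is a policy.

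**Noise Sensitivity.** Schramm and Steif [2010] show that an algorithm which rarely reads any given input learns little about low-degree polynomials. We adapt their argument to noisy linear measurements. We combine it with the Gaussian rotation argument of Pisier [1986], following the connection between surface area and low-degree approximation in Klivans et al. [2008].

## 3 ALGORITHMS

We begin with a baseline that needs no archive. We then define the marginal value of a label and use it to build the main algorithm.

### 3.1 A BASELINE THAT NEVER LABELS

An algorithm that buys no labels has regret exactly

$$W=\sum_{t=1}^T\mathbb E\max_{x\in X_t}\langle x,\mu\rangle .$$

The following lemma limits how quickly labels can reduce this amount.

**Lemma 1 (Information Floor).** *If the labeled arms $y_1,\dots,y_N$ of an algorithm satisfy $\mathbb E\sum_i\|y_i\|^2\le a$, then $\mathrm{Regret}^\circ\ge W/(64a^2+8)$.*

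*Proof.* Let $n=16a^2+1$ and $K=n+1$. Halt the algorithm just before any label that would bring $\sum_i\|y_i\|^2$ above $n$. By Markov's inequality, it is halted with probability at most $a/n\le1/(4\sqrt K)$.

When it halts or finishes, its posterior precision satisfies $\Sigma\preceq KI$. Now also reveal $(KI-\Sigma)^{1/2}\mu$ plus standard Gaussian noise, and let $\mathcal G$ denote everything observed. Given $\mathcal G$, we have $\mu\sim N(m,I/K)$ for some $m$. Thus $\mu-m$ is independent of $m$, and comparing characteristic functions gives $m\sim N(0,(1-1/K)I)$.

The function $H(y)=\sum_t\max_{x\in X_t}\langle x,y\rangle$ is positively homogeneous and subadditive. Hence $Y=\mathbb E[H(\mu)\mid\mathcal G]-H(m)$ satisfies

$$\mathbb EY=W\left(1-\sqrt{1-1/K}\right)\ge\frac W{2K},\qquad Y\le\frac W{\sqrt K}.$$

If the algorithm is not halted, its plays are determined by $\mathcal G$ and its conditional regret is at least $Y$. Regret is never negative, so

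$$\mathrm{Regret}^\circ\ge\frac W{2K}-\frac1{4\sqrt K}\cdot\frac W{\sqrt K}=\frac W{4K}.\qquad\square$$

**Theorem 1 (Regret Without Labels).** *On every sequence, an algorithm that never buys a label has*

$$\mathrm{cRegret}=W\le8\,\mathrm{OPT}+64\,\mathrm{OPT}^3/c^2 .$$

*Proof.* Apply Lemma 1 to an arbitrary archive algorithm with $a=\mathrm{cRegret}/c$, and take the infimum. $\square$

Section 4 shows that the cubic term is unavoidable without an archive.

### 3.2 THE MARGINAL VALUE OF A LABEL

Fix a context $X$ with diameter $\Delta\le2$ and a belief $\mu\sim N(m,\Sigma^{-1})$ with $\Sigma\succeq I$. Let $x^*$ be the best arm under $\mu$. Playing the arm with the highest posterior mean has expected regret

$$\Phi=\mathbb E\langle x^*,\mu\rangle-\max_{x\in X}\langle x,m\rangle .$$

**Definition 3.1 (Stake and Marginal Value).** *The stake of $X$, and the marginal value of an arm $y$ for $X$, are*

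$$q=\mathbb E\langle x^*,\mu-m\rangle,\qquad v(y)=\mathbb E\big[\langle y,\Sigma^{-1}x^*\rangle\,\langle y,\mu-m\rangle\big].$$

The stake is the expected regret of one round of Thompson sampling. The marginal value is $-2$ times the derivative of $\Phi$ as $\Sigma$ moves in the direction $yy^\top$ with $m$ held fixed. It is therefore an infinitesimal analogue of the quantity tested by linear DMR.

**Lemma 2 (Basic Properties).** *There is a matrix $G\succeq0$ with $v(y)=y^\top Gy$ and $\operatorname{tr}(G\Sigma)=q$. Moreover $\Phi\le q\le k\Delta$, and $v(y)\le1$ whenever $\|y\|\le1$.*

**Lemma 3 (Marginal Values Limit Adaptive Strategies).** *Suppose that a procedure adaptively buys labels of $y_1,\dots,y_N$, with $N$ almost surely finite, and then picks an arm of $X$. Let $R$ be its expected regret when $\mu\sim N(m,\Sigma^{-1})$. Then for every $L\ge1$,*

$$q\le C\Big(L\,R+L^4\,\mathbb E\sum_{i=1}^Nv(y_i)+k^2e^{-L}\Delta\Big).$$

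Both lemmas are proved in Appendix A.2. The essential point in Lemma 3 is that $v$ is computed once, at the starting belief. The procedure may discover labels that have become much more valuable than they first appeared. The lemma says that it cannot remove most of the stake unless it also buys labels whose value was visible at the start.

### 3.3 ALGORITHM WITH AN ARCHIVE

The algorithm does not forecast. In each round it spends at most the current stake on labels, in expectation, and it favors archived arms that have repeatedly had high marginal value.

---

**Algorithm 1** Hindsight Algorithm

In round $t$, add each arm of $X_t$ to the archive as a new item $i$, with feature vector $y_i$ and weight $w_i=1/(2kt^2)$.

Repeat the following *step* $J=\lceil1/c\rceil$ times:

1. Compute $q$ and $v_i=v(y_i)$ for the context $X_t$ under the current posterior.
2. Set $\eta=q/(q+\sum_iw_iv_i)$, with $\eta=1$ if $q=0$, and set $\lambda_i=\eta w_iv_i/(cJ)$.
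3. Independently for each item $i$, buy $\mathrm{Poisson}(\lambda_i)$ labels of $y_i$ and add $\lambda_i$ to $w_i$. Update the posterior.

Play the arm of $X_t$ with the highest posterior mean.

---

The algorithm does not need to know $T$. We assume that the Gaussian expectations in step 1 are evaluated exactly. For the rest of this section, let

$$\Lambda=2kT(1+1/c),\qquad L=3\log\Lambda .$$

**Theorem 2 (Regret of the Hindsight Algorithm).** *For every $c>0$, every dimension, and every context sequence, Algorithm 1 has $\mathrm{cRegret}\le CL^6\cdot\mathrm{OPT}$.*

*Proof.* We bound the algorithm's cost by its total stake, show that no item can accumulate much marginal value, and then apply Lemma 3 to the benchmark. Let

$$U=\frac1J\,\mathbb E\sum_{\text{steps}}q,$$

and let $\Delta_t$ be the diameter of $X_t$.

**What does the algorithm pay?** Each step has $c\sum_i\lambda_i\le q/J$, so the expected label cost is at most $U$.

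The arm played in round $t$ is Bayes-optimal given all labels so far. Its expected regret is therefore at most $\mathbb E\Phi\le\mathbb Eq$ for each of the $J$ steps of that round. Averaging over those steps gives $\mathrm{Regret}^\circ\le U$, and so

$$\mathrm{cRegret}\le2U.\tag{1}$$

**How small can $\eta$ be?** Call a step *good* if $\eta\ge1/(4L)$. This is determined before the step's labels are bought.

Let $\bar\lambda_i$ be the sum of the Poisson means used so far for item $i$. A matrix martingale bound (Lemma 5, Appendix A.3) shows that, with probability at least $1-kTe^{-L}$, at the start of every step

$$\sum_i\bar\lambda_iy_iy_i^\top\preceq2(\Sigma-I)+2LI .$$

The initial weights sum to less than 1, so on this event $\sum_iw_iy_iy_i^\top\preceq3L\Sigma$. Lemma 2 then gives $\sum_iw_iv_i\le3Lq$, and every step is good.

**How much value can one item accumulate?** Each step raises the total weight by at most $q/(cJ)\le2k/(cJ)$. The total weight therefore never exceeds $1+2kT/c\le\Lambda$. Every weight starts at $\Lambda^{-2}$ or more, so it grows by a factor of at most $\Lambda^3=e^L$.

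A step multiplies $w_i$ by $1+\eta v_i/(cJ)$, where $0\le\eta v_i/(cJ)\le1$. Since $\log(1+s)\ge s/2$ on $[0,1]$, every item satisfies, on every run,

$$\frac1J\sum_{\text{good steps after $i$ arrives}}v_i\;\le\;8cL^2.\tag{2}$$

**Comparison with the benchmark.** Let $\mathcal B$ be any archive algorithm with finite cRegret on this sequence. Run it on the same $\mu$, with its own independent noise and randomness. Let $N_i^{\mathcal B}$ be the total number of labels it buys of item $i$, and let $\ell_t^{\mathcal B}\ge0$ be its regret in round $t$.

Fix a step of round $t$, and condition on the history $\mathcal H$ of Algorithm 1 before that step. Then $\mu\sim N(m,\Sigma^{-1})$. The two runs are independent given $\mu$, so the run of $\mathcal B$ up to its play in round $t$ is a procedure of the kind covered by Lemma 3. It labels only items that have arrived by round $t$. Since $v_i\ge0$,

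$$q\le C\,\mathbb E\Big[L\,\ell_t^{\mathcal B}+L^4\sum_{i\text{ arrived by }t}N_i^{\mathcal B}v_i\;\Big|\;\mathcal H\Big]+Ck^2e^{-L}\Delta_t .$$

Use this bound on good steps, and $q\le k\Delta_t$ on the others. Taking expectations, summing over steps, and applying (2) gives

$$U\le CL\,\mathrm{Regret}^\circ(\mathcal B)+CL^6\,c\,\mathbb E\sum_iN_i^{\mathcal B}+Ck^2Te^{-L}\sum_t\Delta_t .\tag{3}$$

**Conclusion.** Keeping only the two most distant arms of each context shows that $W\ge\sum_t\Delta_t/\sqrt{2\pi}$. Also $\sum_t\Delta_t\le2T$ and $k^2Te^{-L}\le\min(1,c)/T$. The last term of (3) is thus at most $C\min(c,W)$, and Theorem 1 implies

$$\min(c,W)\le72\,\mathrm{OPT}.\tag{4}$$

Take the infimum over $\mathcal B$ in (3), and apply (1) and (4). $\square$

### 3.4 FIXED ARMS IN THE ORIGINAL MODEL

When the arms never change, an archive is unnecessary. This gives an approximation to the Bayes-optimal policy for multi-armed BwCRO with arbitrarily correlated arms.

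**Corollary 1.** *If $X_1=\dots=X_T$, then Algorithm 1 can be run as a BwCRO algorithm with*

$$\mathrm{cRegret}\le C\big(1+\sqrt L/c\big)L^6\cdot\mathrm{OPT}_{\rm B}.$$

*Proof.* Simulate Algorithm 1, using one real round for each of its plays and one for each of its labels. In a label round, play the requested arm and pay to observe it. Stop after $T$ real rounds, which only removes nonnegative costs.

Let $N$ be the number of labels in the full simulation. The extra regret is at most $\mathbb E[NZ]$, where $Z=\max_{x,x'\in X_1}\langle x-x',\mu\rangle$. The Poisson means sum to at most $\Lambda$, so $\mathbb E[N\mid\mu]\le\Lambda$. A union bound over pairs of arms gives $\mathbb E(Z-\sqrt{2L}\,\Delta_1)^+\le k^2e^{-L}\Delta_1$. Hence

$$\mathbb E[NZ]\le2\sqrt{2L}\,\mathbb EN+\Lambda k^2e^{-L}\Delta_1\le2\sqrt{2L}\,\mathbb EN+C\min(c,W).$$

Now apply Theorem 2, (4), and $\mathrm{OPT}\le\mathrm{OPT}_{\rm B}$. $\square$

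## 4 LOWER BOUND

Could a better rule achieve Theorem 2 without an archive? We show that no rule improves on the cube in Theorem 1. This holds even if the algorithm knows the horizon and may label every current arm repeatedly, while the benchmark is confined to the BwCRO model.

**Theorem 3.** *Let $c>0$, and let $r\ge2$ be a power of two. There is a family of sequences with $k=2$ and common horizon $T=r^5+\lceil cr^{9/2}\rceil$ such that each has $\mathrm{OPT}_{\rm B}\le Ccr$, while every ephemeral algorithm has $\mathrm{cRegret}\ge cr^3/400$ on at least one of them.*

For $c=1$, the ratio to the benchmark is $\Omega(T^{2/5})$. The construction offers informative labels on many topics, and only afterwards reveals which topic matters.

*Proof of Theorem 3.* Let $d=r^3$, $M=\lceil cr^{9/2}\rceil$ and $\epsilon=cr^3/M\le r^{-3/2}$. All sequences share a prefix in which each context $\{e_1\},\dots,\{e_d\}$ appears $r^2$ times. Sequence $j$ then ends with $M$ copies of $\{-\epsilon e_j,\epsilon e_j\}$. Apart from label costs, the prefix causes no regret.

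**What can be done knowing $j$?** Label $e_j$ during the prefix, and inspect the mean $\bar y_n$ of the first $n$ labels at $n=1,2,4,\dots,r^2$. Stop as soon as

$$|\bar y_n|\ge a_n/\sqrt n,\qquad\text{where } a_n=2\sqrt{\log(r^2/n)}.$$

This happens by $n=r^2$. In the last $M$ rounds, follow the sign of the final mean.

The variable $\bar y_n$ is Gaussian with variance at least 1, so the test continues past $n$ with probability at most $a_n/\sqrt n$. Continuing takes $n$ more labels. The expected number of labels is therefore at most

$$1+\sum_na_n\sqrt n\le1+2r\sum_{i\ge1}2^{-i/2}\sqrt{i\log2}\le Cr.$$

Given $\mu_j=u$, the test stops at $n$ with the wrong sign with probability at most $e^{-a_n^2/2}e^{-nu^2/2}$. Thus

$$\mathbb E\big[|\mu_j|\,\mathbf 1\{\text{wrong sign}\}\big]\le\sum_n\frac{n^2}{r^4}\int\frac{|u|e^{-nu^2/2}}{\sqrt{2\pi}}\,du\le\sum_n\frac n{r^4}\le\frac2{r^2}.$$

The regret is at most $4\epsilon M/r^2=4cr$, and so $\mathrm{OPT}_{\rm B}\le Ccr$.

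**What can be done without knowing $j$?** Fix an ephemeral algorithm, and let $b_j$ be the expected number of labels of $e_j$ that it buys in the prefix. These numbers are the same for all sequences. We claim that on sequence $j$,

$$\mathrm{cRegret}\ge\frac{cr^3}{100(1+b_j)^2}.\tag{5}$$

This is immediate if the algorithm buys more than $r^3$ labels in expectation, so suppose that it does not. Labels of other coordinates are independent of $\mu_j$ and can be treated as internal randomness. What remains is a one-dimensional problem with $W=\sqrt{2/\pi}\,cr^3$.

After the prefix, the algorithm can label only arms of norm $\epsilon$. The expected sum of squared norms in this problem is therefore at most $b_j+\epsilon^2r^3\le b_j+1$. Lemma 1 gives (5).

**Conclusion.** If every $b_j$ exceeds 1, the prefix alone costs more than $cd=cr^3$. Otherwise (5) gives at least $cr^3/400$ for some $j$. $\square$

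**Remark.** The loss is polynomial even in one dimension. Take $d=c=1$ in the construction, and add a sequence whose last $M$ contexts are $\{0\}$, for which $\mathrm{OPT}_{\rm B}=0$. A guarantee $\mathrm{cRegret}\le\alpha(\mathrm{OPT}_{\rm B}+1)$ forces $b_1\le\alpha$. Then (5) gives $\alpha=\Omega(r^{2/3})=\Omega(T^{4/27})$.

## 5 CONCLUSIONS

In Gaussian linear bandits with costly labels, access to past contexts is nearly as useful as knowledge of future ones. With an archive, the Hindsight Algorithm is within a polylogarithmic factor of the optimal policy for each sequence. Without one, the best guarantee is cubic.

We have not optimized the constants or the exponent 6, and we report no experiments. The optimal ratio with an archive remains open, as do extensions to non-Gaussian priors and to nearly noiseless labels.

## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

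D. Baudry, N. Boyer, and P. Rebeschini. Linear contextual bandits with paid observations. arXiv:2510.07424, 2025.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. *AISTATS*, 2026. arXiv:2605.24803.

S. Chick and P. Frazier. Sequential sampling with economics of selection procedures. *Management Science*, 2012.

Y. Efroni, N. Merlis, A. Saha, and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.

N. Elad, S. Kale, and J. Naor. Online semidefinite programming. *ICALP*, 2016.

P. Frazier, W. Powell, and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 2009.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

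D. Krueger, J. Leike, O. Evans, and J. Salvatier. Active reinforcement learning: Observing rewards at a cost. *NeurIPS FILM Workshop*, 2016.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

R. Radner and J. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 1984.

S. Sabato and T. Hess. Interactive algorithms: From pool to stream. *COLT*, 2016.

O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 2010.

Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

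A. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.

## A APPENDIX

### A.1 A GAUSSIAN REVEALMENT INEQUALITY

Let $\theta\sim N(0,I)$. Let $\mathcal F$ be a σ-field given which $\theta$ is Gaussian, with a random covariance $\Gamma\preceq I$. The matrix $D=I-\mathbb E\Gamma$ records how much is revealed in each direction on average, and $0\preceq D\preceq I$.

Let $\theta'$ be an independent copy of $\theta$, and let $\theta''$ be a conditionally independent copy given $\mathcal F$. Throughout, $g$ is a standard Gaussian vector independent of everything else.

**Lemma 4 (Revealment Bound).** *If $f:\mathbb R^d\to\mathbb R$ is smooth and bounded, with bounded gradient, then for every $\tau\in(0,1)$,*

$$\mathbb E|f(\theta)-f(\theta')|\le\mathbb E|f(\theta)-f(\theta'')|+12\tau\,\mathbb E\|\nabla f(\theta)\|+4\tau^{-3}\,\mathbb E\|\nabla f(\theta)\|_D .$$

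*Proof.* **Polynomials of one degree.** This part follows Schramm and Steif [2010]. Let $p$ be a linear combination of Hermite polynomials of total degree $j\ge1$, and let $A=\nabla^jp$, a constant symmetric tensor.

For any polynomial of degree at most $j$, the degree-$j$ Hermite component has squared norm equal to the squared norm of its $j$th derivative divided by $j!$. Apply this to $p$, and to $g\mapsto p(\mathbb E[\theta\mid\mathcal F]+\Gamma^{1/2}g)$, to get

$$\mathbb Ep^2=\frac{\|A\|^2}{j!},\qquad\operatorname{Var}(p\mid\mathcal F)\ge\frac{\langle A,\Gamma^{\otimes j}A\rangle}{j!}.$$

For numbers $s_i\in[0,1]$ we have $1-\prod_is_i\le\sum_i(1-s_i)$. Apply this to the eigenvalues of $\Gamma$, use the symmetry of $A$, and take expectations:

$$\mathbb E\big(\mathbb E[p\mid\mathcal F]\big)^2\le\frac{\langle A,(D\otimes I^{\otimes(j-1)})A\rangle}{(j-1)!}=\mathbb E\|\nabla p\|_D^2 .\tag{6}$$

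**Functions with values in $[0,1]$.** Let $u$ be such a function, smooth with bounded gradient, and write its Hermite expansion as $\sum_ju_j$. Put $\rho=\sqrt{1-\tau^2}$ and $Pu(y)=\mathbb Eu(\rho y+\tau g)$, so that $Pu=\sum_j\rho^ju_j$.

By the triangle inequality, (6), Cauchy–Schwarz, and orthogonality of the $\nabla u_j$,

$$\operatorname{Var}\big(\mathbb E[P^2u\mid\mathcal F]\big)\le\Big(\sum_{j\ge1}\rho^{2j}\big(\mathbb E\|\nabla u_j\|_D^2\big)^{1/2}\Big)^2\le\tau^{-2}\,\mathbb E\|\nabla Pu\|_D^2 .$$

The identity $\nabla Pu(y)=(\rho/\tau)\,\mathbb E[u(\rho y+\tau g)g]$ gives $\|\nabla Pu\|_D\le1/\tau$ everywhere. The identity $\nabla Pu=\rho P\nabla u$ gives $\mathbb E\|\nabla Pu\|_D\le\mathbb E\|\nabla u\|_D$. Therefore

$$\operatorname{Var}\big(\mathbb E[P^2u\mid\mathcal F]\big)\le\tau^{-3}\,\mathbb E\|\nabla u\|_D .\tag{7}$$

Along the path $s\mapsto\theta\cos s+g\sin s$, position and velocity are independent standard Gaussians. Integrating the derivative of $u$ over $0\le s\le\arcsin\tau$ gives $\mathbb E|u-Pu|\le\sqrt{\pi/2}\,\tau\,\mathbb E\|\nabla u\|$. Since $|u-P^2u|\le1$ and $P$ contracts $L^1$,

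$$\mathbb E(u-P^2u)^2\le3\tau\,\mathbb E\|\nabla u\|.\tag{8}$$

Writing $u=(u-P^2u)+P^2u$ and applying (7) and (8), we obtain

$$\begin{aligned}\mathbb E\big(u(\theta)-u(\theta')\big)^2-\mathbb E\big(u(\theta)-u(\theta'')\big)^2&=2\operatorname{Var}\big(\mathbb E[u\mid\mathcal F]\big)\\&\le12\tau\,\mathbb E\|\nabla u\|+4\tau^{-3}\,\mathbb E\|\nabla u\|_D .\end{aligned}\tag{9}$$

**Conclusion.** Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[\delta,\infty)$. For all real $a,b$, we have $\int\chi'(a-s)\,ds=1$ and

$$|a-b|-\delta\le\int\big(\chi(a-s)-\chi(b-s)\big)^2ds\le|a-b| .$$

Apply (9) to $u=\chi(f-s)$, integrate over $s\in\mathbb R$, and let $\delta\to0$. $\square$

### A.2 PROOFS OF LEMMAS 2 AND 3

Change coordinates by setting $\theta=\Sigma^{1/2}(\mu-m)\sim N(0,I)$. Arm $x$ then has mean reward $b_x+\langle z_x,\theta\rangle$, where $b_x=\langle x,m\rangle$ and $z_x=\Sigma^{-1/2}x$. The vectors $z_x$ have diameter at most $\Delta$.

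Let $h(\theta)=\max_x(b_x+\langle z_x,\theta\rangle)$, and let $z^*(\theta)$ be the slope of the maximizer, which is almost surely unique. Define $Q=\mathbb E[z^*(\theta)\theta^\top]$. Then

$$q=\operatorname{tr}Q,\qquad v(y)=y^\top\Sigma^{-1/2}Q\,\Sigma^{-1/2}y .$$

We also use the smooth convex functions $h_\gamma(\theta)=\gamma\log\sum_xe^{(b_x+\langle z_x,\theta\rangle)/\gamma}$. As $\gamma\to0$, their gradients converge to $z^*$ boundedly and almost everywhere. Gaussian integration by parts gives

$$\mathbb E\nabla^2h_\gamma=\mathbb E[\nabla h_\gamma(\theta)\theta^\top]\to Q.\tag{10}$$

*Proof of Lemma 2.* By (10), $Q$ is symmetric and positive semidefinite, so we may take $G=\Sigma^{-1/2}Q\Sigma^{-1/2}$.

Convexity gives $h(\theta)-h(0)\le\langle z^*(\theta),\theta\rangle$, so $\Phi\le q$. For any fixed arm $x_0$,

$$q=\mathbb E\langle z^*-z_{x_0},\theta\rangle\le\sum_x\mathbb E|\langle z_x-z_{x_0},\theta\rangle|\le k\Delta .$$

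For a unit vector $e$, the variable $\langle z^*,e\rangle$ lies in an interval of length $\Delta$. Subtracting its midpoint gives $e^\top Qe\le\Delta/2\le1$. Since $\Sigma\succeq I$, we get $v(y)\le\|y\|^2$. $\square$

*Proof of Lemma 3.* A large stake means that the best arm varies substantially with $\theta$, while low regret requires locating that arm. Lemma 4 limits how well the procedure can locate it.

Let $\mathcal F$ be generated by the procedure's randomness and observations, and let $\hat z$ be the slope of its chosen arm. Given $\mathcal F$, the vector $\theta$ is Gaussian with covariance $\Gamma=(I+B)^{-1}$, where $B=\sum_i\Sigma^{-1/2}y_iy_i^\top\Sigma^{-1/2}$. Since $I-\Gamma\preceq B$,

$$\operatorname{tr}(QD)\le\mathbb E\sum_iv(y_i).\tag{11}$$

Put $\beta=\sqrt{2L}$, $\tau=1/(100\beta)$ and $\zeta=k^2e^{-L}\Delta$. Define

$$S=\mathbb E\|z^*(\theta)-z^*(\theta')\|,\qquad E=\mathbb E\|z^*(\theta)-\hat z\| .$$

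**How much does the best arm vary?** Let $Z$ be a difference of two slopes, chosen with arbitrary dependence on $\theta$. Then

$$\langle Z,\theta\rangle\le\beta\|Z\|+\Delta\sum_e(\langle e,\theta\rangle-\beta)^+,$$

where $e$ ranges over the at most $k^2$ normalized nonzero differences. Each summand has expectation at most $e^{-L}$, so

$$\mathbb E\langle Z,\theta\rangle\le\beta\,\mathbb E\|Z\|+\zeta.\tag{12}$$

Taking $Z=z^*(\theta)-z^*(\theta')$ gives

$$q\le\beta S+\zeta.\tag{13}$$

**Does low regret require locating it?** Let $\tilde z$ be whichever of $z^*(\theta)$ and $\hat z$ has the larger inner product with $g$, and let $\tilde b$ be the corresponding intercept. Given $\theta$ and $\mathcal F$, the two choices are equally likely. Also $\mathbb E\langle\tilde z,g\rangle=E/\sqrt{2\pi}$. With $\rho=\sqrt{1-\tau^2}$,

$$\begin{aligned}\mathbb Eh(\theta)=\mathbb Eh(\rho\theta+\tau g)&\ge\mathbb E\big[\tilde b+\langle\tilde z,\rho\theta+\tau g\rangle\big]\\&=\mathbb Eh(\theta)-\frac R2-(1-\rho)\Big(q+\frac12\,\mathbb E\langle\hat z-z^*(\theta),\theta\rangle\Big)+\frac{\tau E}{\sqrt{2\pi}} .\end{aligned}$$

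Using (12) and $1-\rho\le\tau^2$, this gives

$$\frac{\tau E}{\sqrt{2\pi}}\le\frac R2+\tau^2\Big(q+\frac{\beta E+\zeta}2\Big).$$

Since $\tau\beta=1/100$, it follows that

$$E\le2R/\tau+3\tau(q+\zeta).\tag{14}$$

**How well can the procedure locate it?** Apply Lemma 4 to $f=\langle\omega,\nabla h_\gamma\rangle$, and average over $\omega\sim N(0,I)$. Write $H=\nabla^2h_\gamma\succeq0$, so that $\nabla f=H\omega$. Since $H^2\preceq(\operatorname{tr}H)H$,

$$\mathbb E_\omega|\langle\omega,z\rangle|=\sqrt{2/\pi}\,\|z\|,\qquad\mathbb E_\omega\|H\omega\|\le\operatorname{tr}H,\qquad\mathbb E_\omega\|H\omega\|_D\le\sqrt{\operatorname{tr}H\cdot\operatorname{tr}(HD)} .$$

Apply Cauchy–Schwarz over $\theta$ to the last bound, and let $\gamma\to0$ using (10). The result is

$$S\le\mathbb E\|z^*(\theta)-z^*(\theta'')\|+16\tau q+6\tau^{-3}\sqrt{q\operatorname{tr}(QD)} .\tag{15}$$

The pairs $(\theta,\hat z)$ and $(\theta'',\hat z)$ have the same law, so the first term on the right is at most $2E$.

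**Conclusion.** Combining (13), (14) and (15),

$$q\le400\beta^2R+0.22\,q+2\zeta+C\beta^4\sqrt{q\operatorname{tr}(QD)} .$$

The last term is at most $q/4+C\beta^8\operatorname{tr}(QD)$. Move the multiples of $q$ to the left, substitute $\beta^2=2L$, and apply (11). $\square$

### A.3 CONCENTRATION OF THE PURCHASED LABELS

We use the following consequence of Lieb's concavity theorem [Tropp, 2012, Corollary 3.3]. For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}\exp(A+Y)\le\operatorname{tr}\exp\big(A+\log\mathbb Ee^Y\big).\tag{16}$$

**Lemma 5.** *With probability at least $1-kTe^{-L}$, Algorithm 1 satisfies $\sum_i\bar\lambda_iy_iy_i^\top\preceq2(\Sigma-I)+2LI$ at the start of every step.*

*Proof.* Work in the span of all arms, which has dimension at most $kT$. List the Poisson draws in order. Draw $s$ has a mean $\lambda_s$ and an arm $y_s$ that are determined by the past, and an outcome $n_s$.

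For $y_s\ne0$, conditionally on the past,

$$\log\mathbb E\,e^{-n_sy_sy_s^\top}=\lambda_s\,\frac{e^{-\|y_s\|^2}-1}{\|y_s\|^2}\,y_sy_s^\top\preceq-\frac{\lambda_s}2\,y_sy_s^\top .$$

Let $A_j=\sum_{s\le j}(\lambda_s/2-n_s)y_sy_s^\top$. By (16) and monotonicity of the trace exponential, $\operatorname{tr}\exp(A_j)$ is a nonnegative supermartingale with initial value at most $kT$.

By Ville's inequality, it stays below $e^L$ with probability at least $1-kTe^{-L}$. On that event $A_j\preceq LI$ for all $j$. This proves the claim, since at the start of each step the draws made so far satisfy $\sum_sn_sy_sy_s^\top=\Sigma-I$. $\square$
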